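\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\rep}{\mathrm{rep}}

\begin{document}

\title{Socially Stable Matchings in Sparse Social Graphs:\\ Approximation Below $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-sided market with a {\it social graph}, only pairs joined by an edge of the graph can block a matching. A matching with no such blocking pair is {\it socially stable}. Askalidis, Immorlica and Pountourakis gave a $\frac32$-approximation for the maximum socially stable matching and showed, under the unique games conjecture, that no smaller constant works for all social graphs. We sharpen both results in terms of the density of the social graph. If every subgraph of it has average degree at most $d$, we achieve the ratio $\frac32-\Omega(1/d)$ in deterministic polynomial time, for strict preference lists of any length. This is a constant below $\frac32$ for trees, planar graphs and graphs of bounded degree. Conversely, assuming the unique games conjecture and ${\sf NP}\not\subseteq{\sf BPP}$, for every large $d$ the problem cannot be approximated within $\frac32-O(\log d/d)$, even if the social graph has maximum degree $d$ and both sides follow master lists. Under these assumptions, the possible saving over $\frac32$ is thus determined up to a factor of $O(\log d)$.
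\end{abstract}

\section{Introduction}

A clearinghouse can often match a participant to any of a great many partners, while the participant personally knows only a few of them. This matters for stability. In the model of Gale and Shapley~\cite{GS}, any man and woman who prefer each other to their assigned partners can upset the matching. Two strangers, however, will hardly discover that they have this option. A clearinghouse that guards only against deviations by acquaintances has more matchings to choose from, and it can use this freedom to match more agents.

Following work on locally stable matchings~\cite{AV,HW}, Askalidis, Immorlica and Pountourakis~\cite{AIP} recorded the acquaintances in a {\it social graph} and called a matching {\it socially stable} if no edge of this graph blocks it. Using the promotion technique of Kir\'aly~\cite{Kiraly}, they obtained a $\frac32$-approximation for the maximum socially stable matching. Adapting a reduction of Hoefer and Wagner~\cite{HW}, they also ruled out every smaller constant under the unique games conjecture. The ratio $\frac32$ was later extended to markets with capacities~\cite{AIKMP} and to markets with ties and further constraints~\cite{Csaji}. Exact polynomial-time algorithms are known when the lists on one side have length at most two, or when the total number of acquainted or of unacquainted pairs is constant~\cite{AIKMP}. These results leave open what happens when lists are long but each agent has at most $d$ acquaintances. We know of no earlier constant below $\frac32$ for this case. On the negative side, the reduction of~\cite{AIP} and the theorem of Austrin, Khot and Safra~\cite{AKS} give unique-games hardness only within $\frac32-O(\log\log d/\log d)$.

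In this paper, we improve both bounds until they nearly meet. We give a deterministic polynomial-time algorithm with ratio $\frac32-10^{-5}/d$ whenever every subgraph of the social graph has average degree at most $d$ (Theorem~\ref{thm:ratio}). We make no attempt to optimize the constant. We then show that, for an absolute constant $C$ and all large $d$, the ratio $\frac32-C\log d/d$ cannot be achieved on social graphs of maximum degree $d$ (Theorem~\ref{thm:hard}). This second result assumes ${\sf NP}\not\subseteq{\sf BPP}$ and the unique games conjecture. A proof of the conjecture appears in a recent preprint~\cite{UGT}, but we keep it as an explicit hypothesis. Our hard instances have master lists on both sides. It was suggested in~\cite{AIP} that a master list on one side makes the problem polynomial-time solvable. Under our assumptions, even two master lists do not lower the threshold $\frac32$.

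Our algorithm begins with two ideas from the study of stable matchings with ties: replacing each pair by parallel copies~\cite{Yokoi,Csaji}, and taking priorities from a linear program~\cite{IMY,LP}. We show that if the resulting matching is barely two thirds of the fractional optimum, then the fractional solution contains a second matching of almost the same size, and this second matching can be enlarged by local changes. Our reduction gives each agent a private partner of last resort, as in~\cite{HW,AIP}, and sparsifies by random sampling, as in~\cite{AKS}. It cannot simply encode an independent set as~\cite{AIP} does, because Halperin's vertex cover algorithm~\cite{Halperin} solves those instances within $\frac32-\Omega(\log\log d/\log d)$. Instead, we draw social edges at $O(\log d)$ widely separated scales of a random walk. In a no-instance, each scale lowers by a constant factor the bound on how many agents can reach their private partners.

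\section{Preliminaries}

A market has a set $M$ of men, a set $W$ of women, and a set $\A\subseteq M\times W$ of mutually acceptable pairs. Each agent $v$ has a strict order $\succ_v$ on the pairs of $\A$ that contain $v$, or equivalently on its acceptable partners, and prefers all of them to being single. A {\it matching} $\mu$ is a set of disjoint pairs of $\A$. We write $|\mu|$ for its number of pairs and $V(\mu)$ for the set of agents it covers. A pair of $\A$ {\it blocks} $\mu$ if both of its agents strictly prefer it to what they get in $\mu$. A matching is {\it stable} if no pair blocks it. The deferred-acceptance algorithm~\cite{GS} finds a stable matching in polynomial time. It works equally well when pairs have parallel copies, or when the agents who receive proposals have capacities.

The {\it social graph} is $G=(M\cup W,E)$. An unacceptable pair never blocks, so we assume $E\subseteq\A$. Neighbors in $G$ are {\it friends}, pairs in $E$ are {\it social}, and pairs in $\A\setminus E$ are {\it free}. A matching is {\it socially stable} if no social pair blocks it. The \textsc{Soc-Stable} problem asks for a largest socially stable matching. An $\alpha$-approximation returns a socially stable matching of at least $1/\alpha$ times the optimal size.

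For a positive integer $d$, we call $G$ {\it $d$-sparse} if every set $X$ of agents spans at most $d|X|/2$ edges. Graphs of maximum degree $d$ are $d$-sparse, forests are $2$-sparse, and planar bipartite graphs are $4$-sparse. If only the men have degree at most $d$, then $G$ is $2d$-sparse. A side of the market follows a {\it master list} if there is one order on the opposite side whose restriction to each agent's acceptable partners is that agent's preference order.

Both of our results use the fact that a nearly socially stable matching can be repaired cheaply. This is a variant of the familiar fact that removing one agent changes the size of a stable matching by at most one. For a matching $\nu$, let $\rep(\nu)$ be a stable matching of the market in which only the pairs of $E\cup\nu$ are acceptable.

\begin{lemma}\label{lem:repair}
The matching $\rep(\nu)$ is socially stable. If a set $C$ of agents meets every social pair that blocks $\nu$, then $|\rep(\nu)|\ge|\nu|-|C|$.
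\end{lemma}

\begin{proof}
Let $\nu'=\rep(\nu)$. It is socially stable because the restricted market contains all of $E$. The symmetric difference of $\nu$ and $\nu'$ contains at least $|\nu|-|\nu'|$ disjoint alternating paths $v_0,\dots,v_{2t+1}$ whose two ends are single in $\nu'$. It suffices to show that each of them meets $C$.

Suppose that one does not. We show by induction that $v_{2i}$ prefers $\nu$ to $\nu'$, which is clear for $i=0$. If it holds for some $i<t$, then $v_{2i+1}$ prefers $\nu'$ to $\nu$, as otherwise $(v_{2i},v_{2i+1})$ would block $\nu'$. The pair $(v_{2i+1},v_{2i+2})$ lies in $\nu'\setminus\nu\subseteq E$ and avoids $C$, so it does not block $\nu$. Hence $v_{2i+2}$ prefers $\nu$ to $\nu'$. For $i=t$ we find that $(v_{2t},v_{2t+1})$ blocks $\nu'$, a contradiction.
\end{proof}

\paragraph{Example}
The instance $I_d$ has {\it core} agents $m_0,\dots,m_d$ and $w_0,\dots,w_d$. Each core agent also has a {\it private partner}, who accepts nobody else. Man $m_i$ ranks $w_i$ first, then the other core women, and then his private partner. The women's lists are symmetric. The social pairs are the $(m_i,w_j)$ with $i\ne j$, so $G$ has maximum degree $d$. If $m_i$ and $w_j$ both lack a core partner in a socially stable matching, then $i=j$. So at most one core man and one core woman lack a core partner, and the matching has size at most $d+2$. This size is attained by matching $m_i$ to $w_i$ for $i\ge1$ and sending $m_0$ and $w_0$ to their private partners.

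\section{Approximation Results}
\label{sec:approx}

In the example we gained a pair by dissolving a free pair and giving both of its agents new partners. This was safe because all their friends were well matched. In a sparse social graph, one may hope to dissolve an $\Omega(1/d)$ fraction of the pairs at once. The main task is to find a matching in which this can be done. We first describe the three stages of the algorithm and then analyze them.

For $x\in\mathbb{R}^{\A}$ and an agent $v$ of a pair $e$, put
\[
x(v)=\sum_{f\ni v}x_f,\qquad a_v(e)=\sum_{f\succ_v e}x_f,\qquad b_v(e)=a_v(e)+x_e .
\]
We use the standard stable matching relaxation~\cite{Rothblum}, with stability constraints for the social pairs only:
\begin{equation}\label{eq:lp}
\max\Big\{\sum_{e\in\A}x_e\ :\ x\ge0,\ \ x(v)\le1\ \ \forall v,\ \ a_m(e)+a_w(e)+x_e\ge1\ \ \forall e=(m,w)\in E\Big\}.
\end{equation}
Fix an optimal solution $x$, of value $L$. Every socially stable matching is feasible, so $L$ bounds the optimum from above. We will often use that
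\begin{equation}\label{eq:basic}
b_v(e)\le a_v(f)\ \text{ if }e\succ_v f,\qquad\qquad b_m(e)+b_w(e)\ge1\ \text{ if }e=(m,w)\in E.
\end{equation}
We assume $\A\neq\emptyset$ and set
\[
\delta=\frac1{50000\,d},\qquad q=\frac3\delta,\qquad K=q^2,\qquad \eta=\frac1{16d},\qquad \Delta=128d .
\]

\paragraph{Stage 1}
We replace each pair $e=(m,w)\in\A$ by parallel copies, each of which has a {\it key} in $[0,1]$ at either end. For $j=0,\dots,K$ there is a copy with key $\max\{a_m(e),j/K\}$ at $m$ and key $\max\{a_w(e),1-j/K\}$ at $w$. If $e$ is social, there is one extra copy, with keys $b_m(e)$ and $b_w(e)$. Agents prefer smaller keys. They break ties by their preference between the underlying pairs, and then arbitrarily.

We compute a stable matching of the copies and let $\mu_0$ be the underlying matching. Let $k=|\mu_0|$ and $U=V(\mu_0)$, and let $Z$ be the set of all other agents. The {\it cutoff} $c_v$ of $v\in U$ is the key at $v$ of the copy that $v$ receives. By stability, no pair lies inside $Z$. A pair is {\it inner} if it lies inside $U$, and {\it outer} if it joins $U$ to $Z$.

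\paragraph{Stage 2}
We view a pair $e=(m,w)$ as an interval of {\it points} $(e,t)$ with $0<t<x_e$, measured by length. The point $(e,t)$ has {\it position} $a_m(e)+t$ at $m$ and position $b_w(e)-t$ at $w$. Thus the points of $e$ occupy the positions $(a_v(e),b_v(e))$ at either end $v$. Up to finitely many positions, the points at $v$ cover $(0,x(v))$ exactly once. Let $y_e=0$ for outer pairs $e$. For an inner pair $e$, let $y_e$ be twice the measure of the points of $e$ whose position at each end $v$ is less than $\min\{c_v,\frac12\}$. Then $y$ is a fractional matching in a bipartite graph. We can therefore write it, in polynomial time, as a convex combination of matchings $N$.

An outer pair $e=(v,z)$ with $v\in U$ is {\it short} if $a_v(e)<\frac12+\eta$. Consider the market of short pairs, with the original preferences, in which agents of $U$ have capacity $1$ and agents of $Z$ have capacity $\Delta$. We compute a stable assignment $h$ of this market. If $v\in U$ is assigned, then $h(v)\in Z$ denotes its partner.

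\paragraph{Stage 3}
We do the following for each matching $N$ in the convex combination. An agent $u$ is {\it exposed} if it belongs to a pair $f\in N$ with $a_u(f)>\frac12-\eta$. A pair of $N$ is {\it eligible} if both of its agents are assigned by $h$ and neither has an exposed friend. Two eligible pairs {\it conflict} if an agent of one and an agent of the other are friends or have the same partner under $h$. We choose a conflict-free set $S$ of eligible pairs by the minimum-degree greedy algorithm. We then run deferred acceptance with the agents of $V(S)$ proposing to $Z$ along short pairs, this time with all capacities equal to $1$. We call the result $\nu_S$ and put $\nu_N=(N\setminus S)\cup\nu_S$.

\begin{algorithm}[t]
1. Solve the linear program (\ref{eq:lp}).\\
2. Find a stable matching of the copies, and from it $\mu_0$ and the cutoffs.\\
3. Compute the fractional matching $y$ and the assignment $h$.\\
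\ForEach{matching $N$ in a convex decomposition of $y$}{
 Greedily choose a conflict-free set $S$ of eligible pairs of $N$.\\
 Compute $\nu_S$, $\nu_N$ and $\rep(\nu_N)$.
}
4. Return the largest of $\mu_0$ and the matchings $\rep(\nu_N)$.
\caption{sparseGS}
\end{algorithm}

Algorithm sparseGS collects these steps. We may assume that $d$ is at most the number of agents, so it runs in polynomial time. If $d$ is not known, we try every value and keep the best result. We first check that the output is feasible.

\begin{theorem}
Algorithm sparseGS returns a socially stable matching.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:repair} we only need to consider $\mu_0$. Suppose that $e\in E$ blocks $\mu_0$, and let $v$ be an agent of $e$. Either $v$ is single, or $e\succ_v f$ for the pair $f\in\mu_0$ containing $v$. In the latter case $b_v(e)\le a_v(f)\le c_v$, and a tie is broken in favor of $e$. So the extra copy of $e$ blocks the matching of copies, a contradiction.
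\end{proof}

We now turn to the size of the output, beginning with three properties of the cutoffs.

\begin{lemma}\label{lem:cutoffs}
\begin{enumerate}
\item[(i)] If $(m,w)\in\mu_0$, then $c_m+c_w\ge1$.
\item[(ii)] If $e$ is an outer pair containing $v\in U$, then $a_v(e)\ge c_v$.
\item[(iii)] If $e=(m,w)$ is inner, $a_m(e)<c_m$ and $a_w(e)<c_w$, then $c_m+c_w\le1+1/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two keys of every copy sum to at least $1$, which gives (i). For (ii), the copy of $e$ with $j=0$ or the one with $j=K$ has key $a_v(e)$ at $v$. Its other end is single, so it would block if $a_v(e)<c_v$. If (iii) failed, the interval $(1-c_w,c_m)$ would contain some $j/K$. The corresponding copy of $e$ would have a key below the cutoff at both ends, so it would block.
\end{proof}

Let $\sigma=3k-2L$, and let $\gamma=\sum_{v\in U}(c_v-\frac12)^+$, where $t^+=\max\{t,0\}$. For $v\in U$, let $o_v$ be the total $x$-value of the outer pairs at $v$, and put $s_v=1-c_v-o_v$. The next lemma shows that $\mu_0$ is a $\frac32$-approximation. It also shows that if this guarantee is nearly tight, then $y$ is nearly a perfect matching of $U$.

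\begin{lemma}\label{lem:structure}
We have $s_v\ge0$ for all $v\in U$, and
\[
\sum_{v\in U}s_v\le\sigma,\qquad \gamma\le\sigma+\delta k,\qquad \sum_e y_e\ge k-\sigma-2\gamma .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cutoffs}(ii), the points of outer pairs at $v$ have positions in $(c_v,1)$. Hence $s_v\ge0$. Since no pair lies inside $Z$,
\[
2L=\sum_{v\in U}\big(x(v)+o_v\big)=4k-\sum_{v\in U}c_v-\sum_{v\in U}\big(s_v+1-x(v)\big).
\]
Lemma~\ref{lem:cutoffs}(i) gives $\sum_{v\in U}c_v\ge k$. Therefore
\begin{equation}\label{eq:slack}
\sum_{v\in U}\big(s_v+1-x(v)\big)\le\sigma,
\end{equation}
which implies the first inequality.

Call a point {\it early} at $v\in U$ if its position at $v$ is less than $c_v$. Such a point belongs to an inner pair. Let $J$ be the set of points that are early at both ends, and let $J_v\le c_v$ be the measure of the points of $J$ at $v$. The early points at $v$ have measure $\min\{c_v,x(v)\}\ge c_v-(1-x(v))$. Such a point is missing from $J$ only if it is not early at its other end $u$. The points of inner pairs that are not early at $u$ have measure at most $1-c_u-o_u=s_u$. So (\ref{eq:slack}) gives
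\begin{equation}\label{eq:J}
\sum_{v\in U}(c_v-J_v)\le\sigma .
\end{equation}

Let $X_i=\{v\in U:c_v>\frac12+\frac iK\}$. These sets are nested, so some $i\in\{1,\dots,q\}$ has $|X_{i-1}|\le|X_i|+2k/q$. Let $Y=\{u\in U:c_u<\frac12-\frac{i-1}K\}$. By Lemma~\ref{lem:cutoffs}(iii), a point of $J$ with one end in $X_i$ has its other end in $Y$. By Lemma~\ref{lem:cutoffs}(i), $\mu_0$ matches $Y$ into $X_{i-1}$. The terms of (\ref{eq:J}) are nonnegative, so
\[
\sum_{v\in X_i}c_v-\sigma\ \le\ \sum_{v\in X_i}J_v\ \le\ \sum_{u\in Y}J_u\ \le\ \frac{|Y|}2\ \le\ \frac{|X_i|}2+\frac kq .
\]
Thus $X_i$ contributes at most $\sigma+k/q$ to $\gamma$. Every other agent of $U$ contributes at most $i/K\le1/q$. Hence $\gamma\le\sigma+3k/q=\sigma+\delta k$.

Finally, twice the measure of $J$ equals $\sum_vJ_v$, which is at least $k-\sigma$ by (\ref{eq:J}). The points of $J$ with position at least $\frac12$ at some end have measure at most $\gamma$. The remaining points of $J$ are those counted by $y$, and the last inequality follows.
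\end{proof}

Next we bound the number of agents that $h$ leaves out.

\begin{lemma}\label{lem:assigned}
At most $k/4+16d(\gamma+\sigma)$ agents of $U$ are unassigned in $h$.
\end{lemma}

\begin{proof}
At $v\in U$, the points of outer pairs occupy all of $(c_v,1)$ except for a set of measure $s_v$. Those with position below $\frac12+\eta$ belong to short pairs. So the short pairs at $v$ have total $x$-value at least $\eta-(c_v-\frac12)^+-s_v$.

Let $U_0$ be the set of unassigned agents of $U$. By the stability of $h$, every short pair at an agent of $U_0$ leads to an agent $z\in Z$ whose capacity is exhausted. There are at most $2k/\Delta$ such agents $z$, and each has $x(z)\le1$. Summing over $U_0$ gives $\eta|U_0|-\gamma-\sigma\le2k/\Delta$. The lemma follows because $\Delta\eta=8$.
\end{proof}

The following lemma shows that each dissolved pair gains one pair.

\begin{lemma}\label{lem:gain}
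For each matching $N$ considered in Stage 3, $|\rep(\nu_N)|\ge k+|S|-3(k-|N|)$.
\end{lemma}

\begin{proof}
Every $f\in N$ has $y_f>0$, so
\begin{equation}\label{eq:N}
a_v(f)<\min\{c_v,\tfrac12\}\quad\text{for both agents $v$ of $f$.}
\end{equation}
Moreover $f$ is free, since the two positions of any point of a social pair sum to at least $1$.

The map $h$ is injective on $V(S)$. For agents of different pairs this holds because $S$ is conflict-free, and the two agents of one pair are on opposite sides of the market. We claim that in the computation of $\nu_S$, no agent $v$ is rejected by $h(v)$. Otherwise consider the first such rejection, in which $z=h(v)$ rejects $v$ in favor of some $u\in V(S)$. The agent $u$ has proposed to $z\ne h(u)$ and has not been rejected by $h(u)$. So $u$ prefers $z$ to $h(u)$, and the short pair $(u,z)$ blocks $h$. This contradiction proves the claim. Hence $\nu_S$ covers $V(S)$, and $|\nu_N|=|N|+|S|$.

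Let $C=U\setminus V(N)$, a set of size $2(k-|N|)$. By Lemma~\ref{lem:repair}, it remains to show that no social pair $e$ avoiding $C$ blocks $\nu_N$. Suppose that one does.

First let $e=(v,z)$ be outer, with $v\in U$. If $v\in V(S)$, then $v$ prefers $e$ to a short pair. So $e$ is short as well, contradicting the stability of $\nu_S$. Otherwise $v$ belongs to some $f\in N\setminus S$. Then $a_v(f)<c_v\le a_v(e)$ by (\ref{eq:N}) and Lemma~\ref{lem:cutoffs}(ii), so $v$ prefers $f$ to $e$. This is again a contradiction.

Now let $e$ be inner, with agents $u$ and $v$. They are not both in $V(S)$, because $S$ is conflict-free and its pairs are free. Say that $u$ belongs to $f\in N\setminus S$, so that $b_u(e)\le a_u(f)<\frac12$. If $v\notin V(S)$, then also $b_v(e)<\frac12$. If $v\in V(S)$, then $v$ prefers $e$ to a short pair and its friend $u$ is not exposed. In that case $b_v(e)<\frac12+\eta$ and $b_u(e)\le\frac12-\eta$. Either way $b_u(e)+b_v(e)<1$, contradicting (\ref{eq:basic}).
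\end{proof}

We have not used sparsity so far. It enters only in showing that $S$ is large.

\begin{theorem}\label{thm:ratio}
If the social graph is $d$-sparse, then the output $\mu$ of Algorithm sparseGS satisfies
\[
L\le\Big(\frac32-\frac{10^{-5}}d\Big)|\mu| .
\]
In particular, sparseGS is a $(\frac32-10^{-5}/d)$-approximation for \textsc{Soc-Stable} on such instances.
\end{theorem}

\begin{proof}
The claimed ratio is $(3-\delta)/2$. If $\sigma>\delta k$, then $2L<(3-\delta)k$ and $\mu_0$ achieves it. So assume that $\sigma\le\delta k$. Lemma~\ref{lem:structure} then gives $\gamma\le2\delta k$.

Draw $N$ at random according to the convex combination, so that $\Pr[f\in N]=y_f$. By Lemma~\ref{lem:structure}, $\Ex[k-|N|]\le5\delta k$. If $a_u(f)>\frac12-\eta$, then the points counted by $y_f$ have positions in $(\frac12-\eta,\frac12)$ at $u$. Hence each $u\in U$ is exposed with probability at most $2\eta$. The set $U$ spans at most $dk$ social pairs. So the expected number of agents of $U$ with an exposed friend is at most $2dk\cdot2\eta=k/4$. Together with Lemma~\ref{lem:assigned}, this shows that the number $n_N$ of eligible pairs satisfies
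\[
\Ex[n_N]\ \ge\ k-5\delta k-\frac k4-\Big(\frac k4+48d\delta k\Big)\ \ge\ 0.49k .
\]

At most $dk$ conflicts come from social pairs. At most $k(\Delta-1)$ come from $h$, since each of the $2k$ agents of $U$ shares its partner with at most $\Delta-1$ others. In a graph with $n\ge1$ vertices and $m$ edges, the minimum-degree greedy algorithm finds an independent set of size at least $n^2/(n+2m)$, which is Tur\'an's bound (see~\cite{HR}). Here $n+2m\le2k(d+\Delta)=258dk$. By convexity,
\[
\Ex|S|\ \ge\ \frac{\Ex[n_N^2]}{258dk}\ \ge\ \frac{0.49^2\,k}{258d}\ \ge\ 46\delta k .
\]
Lemma~\ref{lem:gain} now gives $|\mu|\ge k+46\delta k-15\delta k\ge(1+\delta)k$. Since $\sigma\ge0$, we have $L\le\frac32k$. Therefore $L/|\mu|\le\frac3{2(1+\delta)}\le\frac{3-\delta}2$.
\end{proof}

\paragraph{Example}
The order $1/d$ is best possible for a guarantee relative to (\ref{eq:lp}). In the instance $I_d$, put $x_e=\frac12$ on the free pairs and $x_e=0$ on the social pairs. This solution is feasible and has value $\frac32(d+1)$, while the largest socially stable matching has size $d+2$. The ratio between the two is $\frac32-\frac3{2(d+2)}$. So the integrality gap of (\ref{eq:lp}) on $d$-sparse social graphs is $\frac32-\Theta(1/d)$.

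\section{Hardness of Approximation}
\label{sec:hardness}

We now show that other methods cannot do much better. A {\it unique game} consists of a bipartite multigraph with sides $X$ and $Y$ and no isolated vertices, a label set $[R]$, and a permutation $\pi_e$ of $[R]$ for each edge $e$. A labeling $\ell$ satisfies the edge $e=(v,u)$, with $v\in X$, if $\pi_e(\ell(v))=\ell(u)$. The value of the game is the largest fraction of edges satisfied by one labeling. The unique games conjecture~\cite{Khot} says that for every $\zeta>0$ there is an $R$ for which it is {\sf NP}-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. One may assume that all vertices of $X$ have the same degree~\cite{KR}.

Our starting point is a problem about a graph $H$ and a random walk $T$ on the same vertex set. It is related to the unique-games hardness of non-uniform sparsest cut~\cite{CKKRS,KV}. The proof uses standard tools, namely hypercontractivity as in~\cite{KKL} and the decoding of influences as in~\cite{KKMO}.

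\begin{lemma}\label{lem:base}
Assume the unique games conjecture and fix a rational $\tau\in(0,1)$. Given a graph $H$ on a set $V$ and a symmetric, positive semidefinite, stochastic matrix $T\in\mathbb{Q}^{V\times V}$, it is {\sf NP}-hard to distinguish the following cases.
\begin{description}
\item[Yes:] There are a set $S\subseteq V$ and a perfect matching of $H$ all of whose edges join $S$ to $V\setminus S$. Moreover, a step of $T$ from a uniform vertex crosses this cut with probability at most $\tau$.
\item[No:] For every $g:V\to[0,1]$, the function $f=Tg$ satisfies
$\Ex_{z\in V}\max_{z':\,zz'\in H}|f(z)-f(z')|\le\tau$.
\end{description}
\end{lemma}

\begin{proof}
For a function $F$ on $\{\pm1\}^R$, let $D_iF(x)=\frac12\big(F(x^{i\to1})-F(x^{i\to-1})\big)$ and $\Inf_i(F)=\|D_iF\|_2^2$. Let $N_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. Put $\rho=1-\tau/2$, $p=1+\rho^{-2}>2$ and $\Lambda=1/(1-\rho^2)$. We use two standard facts~\cite{OD}. The first is the hypercontractive inequality $\|N_\rho F\|_p\le\|F\|_2$. The second is that if $\|F\|_2\le1$, then $\sum_i\Inf_i(N_\rho F)\le\max_{s\in\mathbb{N}}s\rho^{2s}\le\Lambda$. Choose $\beta\in(0,1)$ with $(\Lambda\beta^{p/2-1})^{1/p}\le\tau/4$, and start from a unique game with $\zeta=\tau\beta^2/(8\Lambda)$.

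Let $V=X\times\{\pm1\}^R$. The graph $H$ joins $(v,x)$ to $(v,x')$ when $x$ and $x'$ differ in exactly one coordinate. For an edge $e$ of the game, define the string $x^e$ by $x^e_{\pi_e(i)}=x_i$. A step of $T$ from $(v,x)$ picks a uniform edge $e=(v,u)$ at $v$ and applies noise with parameter $\rho^2$ to $x^e$, obtaining a string $y$. It then picks a uniform edge $e'=(v',u)$ at $u$ and moves to the vertex $(v',x')$ with $(x')^{e'}=y$. Let $(Bg)(u,y)$ be the average of $g(v',x')$ over this last choice. Then $T=B^*N_{\rho^2}B$, where $V$ has the uniform measure and each $u\in Y$ is weighted by its degree. So $T$ is symmetric and positive semidefinite.

Suppose that $\ell$ satisfies a $1-\zeta$ fraction of the edges, and let $S=\{(v,x):x_{\ell(v)}=1\}$. Flipping the coordinate $\ell(v)$ gives the required perfect matching. A step of $T$ crosses the cut only if $e$ or $e'$ is violated or the noise changes the coordinate $\ell(u)$. Each of $e$ and $e'$ is uniformly distributed, so this has probability at most $2\zeta+(1-\rho^2)/2\le\tau$.

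Suppose now that the game has value at most $\zeta$, and let $g:V\to[0,1]$. Define $h_u=N_\rho\big((Bg)(u,\cdot)\big)$ and $F_v(x)=\Ex_{e=(v,u)}h_u(x^e)$. Then $f(v,\cdot)=N_\rho F_v$. By convexity,
\begin{equation}\label{eq:inf}
\Inf_i(F_v)\le\Ex_{e=(v,u)}\Inf_{\pi_e(i)}(h_u),
\end{equation}
and hence $\sum_i\Inf_i(F_v)\le\Lambda$.

Call $v$ {\it influential} if $\Inf_i(F_v)>\beta$ for some $i$, and label it with such an $i$. Label each $u\in Y$ with a uniform element of $\{j:\Inf_j(h_u)\ge\beta/2\}$, a set of size at most $2\Lambda/\beta$. Undefined labels are chosen arbitrarily. All influences are at most $1$. So by (\ref{eq:inf}), for at least a $\beta/2$ fraction of the edges at an influential $v$, the label $\pi_e(i)$ lies in the set of $u$. In expectation, at least a $\beta^2/(4\Lambda)$ fraction of the edges at $v$ are therefore satisfied. By the choice of $\zeta$, at most a $\tau/2$ fraction of $X$ is influential.

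If $v$ is not influential, then the identity $D_iN_\rho F_v=\rho N_\rho D_iF_v$ and hypercontractivity give
\[
\Ex_x\max_i|D_iN_\rho F_v(x)|\le\Big(\sum_i\|N_\rho D_iF_v\|_p^p\Big)^{1/p}\le\Big(\sum_i\Inf_i(F_v)^{p/2}\Big)^{1/p}\le(\Lambda\beta^{p/2-1})^{1/p}\le\frac\tau4 .
\]
These vertices contribute at most $\tau/2$ to the expectation in the No case. The influential ones also contribute at most $\tau/2$, because $0\le f\le1$.
\end{proof}

We now turn $(H,T)$ into a market. Fix an integer $r\ge1$, the number of scales, and set
\[
\alpha_j=\Big(\frac34\Big)^{j-1},\qquad\lambda_j=\frac{\alpha_j}{12},\qquad d_j=\Big\lceil\frac{432\ln(\mathrm e/\alpha_j)}{\alpha_j}\Big\rceil,\qquad D=\sum_{j=1}^rd_j,\qquad\lambda=\lambda_r,\qquad b=\lceil1/\lambda\rceil .
\]
Note that $D\ge36/\lambda$ and $D=O(r(4/3)^r)$. Choose an integer $\kappa$ so large that
\begin{equation}\label{eq:kappa}
\mathrm e\,D\sqrt{2/\kappa}\le\lambda\,4^{-1/\lambda},
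\end{equation}
and put $t_j=\kappa^j$ and $\tau=\lambda/(100D\kappa^r)$. All these constants depend only on $r$.

Let $(H,T)$ be an instance from Lemma~\ref{lem:base} for this $\tau$. Taking disjoint copies preserves both cases, so we may assume that $|V|$ exceeds any given constant. A {\it layer} is an integer $\ell\in\{0,\dots,b^r-1\}$. We write its digits in base $b$ as $\ell_1,\dots,\ell_r$, starting from the least significant. Let $\Omega$ be the set of pairs $\omega=(z,\ell)$ of a vertex $z\in V$ and a layer, and let $n=|\Omega|$.

The instance $I$ has a core man $m_\omega$ and a core woman $w_\omega$ for every $\omega\in\Omega$. Each core agent forms a free pair with a private partner, who accepts nobody else. The other acceptable pairs fall into classes $0,\dots,r$.
\begin{itemize}
\item Class $0$ consists of the pairs $(m_{(z,\ell)},w_{(z',\ell)})$ with $zz'\in H$. They are free.
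\item For $1\le j\le r$, each woman $w_{(z',\ell')}$ makes $d_j$ {\it trials of class $j$}. In a trial she draws $z$ by taking $2t_j$ steps of $T$ from $z'$. She also draws $\ell$ uniformly from the layers that agree with $\ell'$ in the digits $j+1,\dots,r$. We say that the trial {\it hits} $m_{(z,\ell)}$. If $\ell_j<\ell'_j$, it {\it creates} the social pair $(m_{(z,\ell)},w_{(z',\ell')})$ of class $j$. All trials are independent.
\end{itemize}
A man is {\it overloaded} if more than $2D$ trials hit him. We delete all social pairs of overloaded men from the market. The social graph then has maximum degree at most $2D$. The preferences come from two master lists, with a fixed order inside each layer:
\begin{quote}
The men rank the core women by increasing layer, followed by the private women.\\
The women rank the core men by decreasing layer, followed by the private men.
\end{quote}
The class of a social pair is the most significant digit in which its two layers differ, and the man has the smaller layer. Consequently, {\it every core agent prefers pairs of smaller class}, and ranks its private partner last. The construction takes randomized polynomial time. We analyze it in two lemmas.

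\begin{lemma}\label{lem:yes}
In the Yes case, with probability at least $9/10$, the instance $I$ has a socially stable matching of size at least $(\frac32-\lambda)n$.
\end{lemma}

\begin{proof}
In each layer, use the given perfect matching of $H$ to match the men with $z\notin S$ to the women with $z\in S$. Match all other core agents to their private partners. Since $|S|=|V|/2$, this matching $\nu$ has size $\frac32n$. If the two vertices of a social pair lie on the same side of the cut, then one of its agents is matched in class $0$, so the pair does not block $\nu$. The expected number of trials whose two vertices lie on different sides is at most $n\sum_j2t_jd_j\tau\le\lambda n/50$. By Markov's inequality, with probability at least $49/50$ there are at most $\lambda n$ of them. Now apply Lemma~\ref{lem:repair}, putting one agent of each blocking social pair in $C$.
\end{proof}

The other direction uses the separation of the scales. Pairs of class below $j$ are so short that, viewed at scale $j$, they leave the remaining men and the remaining women distributed alike. Stability then forces the pairs of class $j$ to match a constant fraction of these agents, unless few remain.

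\begin{lemma}\label{lem:no}
In the No case, with probability at least $9/10$, every socially stable matching of $I$ has size at most $(1+\alpha_{r+1})n$.
\end{lemma}

\begin{proof}
We identify a set of core men, or of core women, with a subset of $\Omega$ and with its indicator function. We write $\langle f,g\rangle=\frac1n\sum_\omega f(\omega)g(\omega)$. Let $\Gamma_j(P,Q)$ be the probability that a fresh trial of class $j$, made by a uniform core woman, creates a pair with its man in $P$ and its woman in $Q$.

For a given $j$, the {\it type} of a layer $\ell$ is $(s,a)$, where $s=(\ell_{j+1},\dots,\ell_r)$ and $a=\ell_j$. Let $\mathcal F_j$ be the family of functions of the form
\[
\varphi(z,\ell)=(T^{t_j}g_{s,a})(z)\qquad\text{for $\ell$ of type $(s,a)$,}
\]
where each $g_{s,a}$ maps $V$ to $\{0,1\}$. They take values in $[0,1]$, and $|\mathcal F_j|\le2^n$.

\begin{claim}
With probability at least $9/10$, the following hold for all $j\in\{1,\dots,r\}$.
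\begin{enumerate}
\item[(a)] At most $\lambda n$ men are overloaded.
\item[(b)] If $|P|,|Q|\le\alpha_jn$ and $\Gamma_j(P,Q)\ge\lambda_j^2$, then some trial of class $j$ created a pair with its man in $P$ and its woman in $Q$.
\item[(c)] For every $\varphi\in\mathcal F_j$, the sum of $|\varphi(\omega)-\varphi(\omega')|$ over all trials of class less than $j$ is at most $\lambda n$. Here $w_{\omega'}$ makes the trial and $m_\omega$ is hit.
\end{enumerate}
\end{claim}

\begin{proof}
Since $T$ is doubly stochastic, the number of trials that hit a given man is a sum of independent indicators with mean $D$. By Chebyshev's inequality, he is overloaded with probability at most $1/D\le\lambda/36$. So (a) fails with probability at most $1/36$.

For fixed $j$, $P$ and $Q$, statement (b) fails with probability at most $\exp(-d_j\lambda_j^2n)\le(\mathrm e/\alpha_j)^{-3\alpha_jn}$. There are at most $(\mathrm e/\alpha_j)^{2\alpha_jn}$ choices of $P$ and $Q$. So (b) fails with probability at most $r\exp(-\alpha_rn)$.

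For (c), let $f=T^{t_j}g$ with $g:V\to\{0,1\}$, and let $i<j$. Let $z'$ be uniform and let $z$ be reached from it by $2t_i$ steps. The eigenvalues of $T$ lie in $[0,1]$, so
\[
\Ex\big(f(z)-f(z')\big)^2\le2\max_{0\le\theta\le1}\theta^{2t_j}(1-\theta^{2t_i})\le4t_i\max_{0\le\theta\le1}\theta^{2t_j}(1-\theta)\le\frac{2t_i}{t_j}\le\frac2\kappa .
\]
A trial of class $i$ preserves the digits $j,\dots,r$. So for fixed $\varphi\in\mathcal F_j$, the sum in (c) has expectation at most $m:=Dn\sqrt{2/\kappa}$. Its terms are independent and lie in $[0,1]$. By the Chernoff bound and (\ref{eq:kappa}), it exceeds $\lambda n$ with probability at most $(\mathrm em/(\lambda n))^{\lambda n}\le4^{-n}$. So (c) fails with probability at most $r2^{-n}$. For large $n$, the three bounds sum to less than $1/10$.
\end{proof}

Assume (a)--(c) and let $\mu$ be socially stable. For $1\le j\le r+1$, let $P_j$ and $Q_j$ be the sets of core men and core women that $\mu$ does not match by a pair of class less than $j$. They have the same size, which we denote by $p_jn$. We prove by induction that $p_j\le\alpha_j$. This is trivial for $j=1$. Assume it for some $j\le r$.

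Let $P$ be the set of men in $P_{j+1}$ who are not overloaded, and let $Q=Q_{j+1}$. Both have size at most $\alpha_jn$. A pair of class $j$ created between $P$ and $Q$ would not be deleted, and it would block $\mu$. So $\Gamma_j(P,Q)<\lambda_j^2$ by (b). We use this to construct a function in $\mathcal F_j$ that nearly separates $P$ from $Q$.

Let $\bar P_{s,a}(z)$ be the fraction of the layers $\ell$ of type $(s,a)$ with $(z,\ell)\in P$, and put $\tilde P_{s,a}=T^{t_j}\bar P_{s,a}$. Define $\tilde Q_{s,a}$ in the same way. Splitting a walk of $2t_j$ steps at its midpoint $y$, we get
\[
\Gamma_j(P,Q)=\Ex_{s,y}\ \frac1{b^2}\sum_{a'<a}\tilde P_{s,a'}(y)\,\tilde Q_{s,a}(y),
\]
where $s$ and $y\in V$ are uniform. Let $g_{s,a}(y)=1$ if $\frac1b\sum_{a'<a}\tilde P_{s,a'}(y)\ge\lambda_j$, and $g_{s,a}(y)=0$ otherwise. Let $\varphi\in\mathcal F_j$ be the corresponding function. By the symmetry of $T$,
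\begin{equation}\label{eq:Q}
\langle\varphi,Q\rangle=\Ex_{s,y}\ \frac1b\sum_ag_{s,a}(y)\,\tilde Q_{s,a}(y)\le\frac{\Gamma_j(P,Q)}{\lambda_j}\le\lambda_j .
\end{equation}
For fixed $s$ and $y$, the digits $a$ with $g_{s,a}(y)=0$ form an initial segment. The sum of $\frac1b\tilde P_{s,a}(y)$ over this segment, without its last digit, is less than $\lambda_j$. Hence
\[
\langle1-\varphi,P\rangle=\Ex_{s,y}\ \frac1b\sum_a\big(1-g_{s,a}(y)\big)\tilde P_{s,a}(y)\le\lambda_j+\frac1b\le2\lambda_j .
\]
By (a) we have $|P|\ge(p_{j+1}-\lambda_j)n$. Since $P\subseteq P_j$, it follows that
\begin{equation}\label{eq:P}
\langle\varphi,P_j\rangle\ge\langle\varphi,P\rangle\ge p_{j+1}-3\lambda_j .
\end{equation}

On the other hand, $\varphi$ cannot distinguish $P_j$ from $Q_j$. The core men and the core women are both indexed by $\Omega$. So $n(\langle\varphi,P_j\rangle-\langle\varphi,Q_j\rangle)$ is the sum of $\varphi(\omega')-\varphi(\omega)$ over the pairs $(m_\omega,w_{\omega'})\in\mu$ of class less than $j$. On each layer, $\varphi$ has the form $Tg$ with $g:V\to[0,1]$. By the No condition, the pairs of class $0$ therefore contribute at most $\tau n$. By (c), the other pairs contribute at most $\lambda n$. Thus
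\begin{equation}\label{eq:balance}
\langle\varphi,P_j\rangle\le\langle\varphi,Q_j\rangle+2\lambda_j .
\end{equation}
Finally, $\langle\varphi,Q_j\rangle\le\langle\varphi,Q\rangle+p_j-p_{j+1}$. Combining this with (\ref{eq:Q}), (\ref{eq:P}) and (\ref{eq:balance}) gives $2p_{j+1}\le p_j+6\lambda_j\le\frac32\alpha_j$. So $p_{j+1}\le\alpha_{j+1}$, which completes the induction.

The matching $\mu$ has $(1-p_{r+1})n$ pairs of core agents and at most $2p_{r+1}n$ pairs with a private partner. Hence $|\mu|\le(1+\alpha_{r+1})n$.
\end{proof}

It remains to choose the number of scales.

\begin{theorem}\label{thm:hard}
There are absolute constants $C$ and $d_0$ with the following property. Assume the unique games conjecture and ${\sf NP}\not\subseteq{\sf BPP}$, and fix $d\ge d_0$. Then \textsc{Soc-Stable} has no polynomial-time approximation with ratio
\[
\frac32-\frac{C\log d}d ,
\]
even when the social graph has maximum degree at most $d$ and both sides follow master lists.
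\end{theorem}

\begin{proof}
Let $r$ be the largest integer for which $2D\le d$, and let $\alpha=\alpha_{r+1}=(3/4)^r$. Since $D\ge(4/3)^r$, we have $r=O(\log d)$. The maximality of $r$ gives $d=O(r(4/3)^r)$. Hence $2\alpha\le C\log d/d$ for an absolute constant $C$. As $\lambda=\alpha/9$, the ratio between the bounds of Lemmas~\ref{lem:yes} and~\ref{lem:no} is
\[
\frac{3/2-\alpha/9}{1+\alpha}>\frac32-2\alpha\ge\frac32-\frac{C\log d}{d} .
\]
An approximation with the stated ratio would thus decide the problem of Lemma~\ref{lem:base} in randomized polynomial time with bounded error.
\end{proof}

Letting $d$ grow, we see that $\frac32$ is also the threshold for markets with master lists.

\begin{corollary}
Assume the unique games conjecture and ${\sf NP}\not\subseteq{\sf BPP}$. For every $\epsilon>0$, \textsc{Soc-Stable} with master lists on both sides has no polynomial-time $(\frac32-\epsilon)$-approximation.
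\end{corollary}

\section{Conclusions and Future Work}

We showed that the ratio $\frac32$ for \textsc{Soc-Stable} can be lowered by $\Omega(1/d)$ on $d$-sparse social graphs, and that this order is exact for the natural linear program. Under the unique games conjecture and ${\sf NP}\not\subseteq{\sf BPP}$, no polynomial-time algorithm lowers it by more than $O(\log d/d)$, even with maximum degree $d$ and two master lists.

A factor of $\log d$ remains between these bounds, and removing it by an algorithm would require going beyond the relaxation (\ref{eq:lp}). It would also be good to derandomize the reduction without increasing the degree. Finally, our constants are far from sharp for small $d$. For social graphs that are trees, a case raised in~\cite{AIP}, we obtain a constant below $\frac32$ but do not determine the best ratio.

\end{document}
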